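# Reciprocity of noise and response in deterministic spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural sampling calls for units with a logistic activation function. Integrate-and-fire neurons in the high-conductance state approximate this function when driven by Gaussian background noise. We ask which background produces a prescribed activation function exactly. We consider an instantaneous membrane, constant input, a fixed refractory period, and backgrounds that are ergodic diffusions on the line with a given constant diffusion coefficient. In this setting, we prove that the map from the distribution function of the background to the activation function is its own inverse and preserves the relaxation spectrum. Every sigmoid with continuous positive slope is therefore produced by exactly one background. For the logistic function, this background has a hyperbolic-tangent drift, whatever the refractory period. For Ornstein–Uhlenbeck noise, we obtain a geometrically convergent formula for the activation function and show that it is never symmetric.

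## Introduction

The sampling hypothesis interprets variable neural activity as a sequence of draws from a probability distribution. In the spiking implementation of Buesing et al. [1], a neuron represents the value $z=1$ during the refractory period after a spike, and $z=0$ otherwise. At constant input $v$, it has to occupy the active state with probability

$$p(z=1)=\sigma(v):=(1+e^{-v})^{-1}.$$

Petrovici et al. [2,3] showed that a deterministic leaky integrate-and-fire (LIF) neuron comes close to this requirement under strong synaptic bombardment. Its membrane then follows an effective potential that behaves as an Ornstein–Uhlenbeck (OU) process. A spike does not reset this process, so the noise remains correlated across the refractory period and spikes come in bursts. They obtained the activation function from a recursion over burst lengths and fitted a logistic curve to it.

Earlier theories of firing under coloured noise rely on a separation of time scales [4,5] and do not cover this regime. Kades and Pawlowski [6] later obtained a logistic response as a limit by adding a self-interaction. Inverse problems have been studied for a different kind of data, namely distributions of exit times [7]. To our knowledge, it has not been asked which activation functions the mechanism of [2] can generate, or whether the activation function determines the noise.

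This letter answers both questions for diffusive backgrounds and an instantaneous membrane. An activation function rises from 0 to 1, so it can itself serve as the distribution function of a background. We prove the following reciprocity law, at fixed refractory period and diffusion coefficient:

*If the background with distribution function $F$ produces the activation function $G$, then the background with distribution function $G$ produces the activation function $F$.*

We first replace the burst recursion by a variational principle. From it we derive that the two backgrounds have the same relaxation spectrum, and then the reciprocity law. We finish with two applications: the unique background that makes the neuron exactly logistic, and the OU background of [2].

## Threshold neurons in a diffusive background

We take the high-conductance limit of [2], in which the effective membrane time constant vanishes. The neuron spikes whenever it is not refractory and its effective potential $u_{\rm eff}$ is at or above the threshold $\vartheta$. Each spike starts a refractory period $\tau_{\rm ref}$ and leaves $u_{\rm eff}$ unaffected.

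Let $D$ be the diffusion coefficient of $u_{\rm eff}$, let $\bar u$ be a constant offset set by the input, and let $\alpha$ be a unit of voltage. We measure time in units of $\alpha^2/D$ and write

$$u_{\rm eff}=\bar u+\alpha X,\qquad v=\frac{\bar u-\vartheta}{\alpha},\qquad \tau=\frac{D\tau_{\rm ref}}{\alpha^2}>0. \tag{1}$$

The spiking condition becomes $X_t\ge\theta$, where $\theta:=-v$.

By a *sigmoid* we mean a distribution function $F$ on $\mathbb R$ with a continuous, strictly positive density $\rho$. The *background* $F$ is the diffusion $X$ with generator $-L$, where

$$Lf=-\rho^{-1}(\rho f')'.$$

Its stationary density is $\rho$. For continuously differentiable $\rho$, it obeys

$$dX=(\ln\rho)'(X)\,dt+\sqrt2\,dW.$$

The OU process corresponds to the standard normal distribution function $F=\Phi$. In that case $\alpha$ is the standard deviation of $u_{\rm eff}$, and $\tau=\tau_{\rm ref}/\tau_{\rm syn}$, with the synaptic time constant $\tau_{\rm syn}$.

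We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$. The operator $L$ is the self-adjoint operator associated with the form

$$\mathcal E(f,g)=\int f'g'\rho\,dx\qquad\text{on}\qquad H^1(\rho)=\{f:\ f,f'\in L^2(\rho)\}.$$

Elements of $H^1(\rho)$ are taken to be continuous. Cutting off and mollifying shows that compactly supported $C^1$ functions are dense in this space.

We use the following standard facts [8,9]. The process $X$ is a non-explosive, recurrent strong Markov process with continuous paths. It obeys the ergodic theorem from every starting point. Its semigroup $P_t=e^{-tL}$ has a positive, continuous transition density. In particular, $P_tw$ is continuous for bounded $w$ and $t>0$, and the chain $(X_{n\tau})$ almost surely visits every half-line.

The *activation function* $G=\mathcal A_\tau F$ assigns to each $v$ the long-run fraction of time with $z=1$. We will see that this limit exists almost surely and does not depend on the starting point.

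## The activation function as a capacity

We show that $G$ is the value of a quadratic minimization problem, analogous to the Dirichlet principle for an electrostatic capacity. Define

$$\psi(\lambda)=\frac{\tau\lambda}{1-e^{-\tau\lambda}},\qquad \chi(\lambda)=e^{-\tau\lambda}\psi(\lambda),$$

with $\psi(0)=1$. For $\lambda\ge0$, these functions satisfy

$$\psi=\tau\lambda+\chi,\qquad 0<\chi\le1\le\psi,\qquad \frac1\psi=\frac1\tau\int_0^\tau e^{-t\lambda}dt. \tag{2}$$

Hence

$$Q(f,g)=\langle\psi(L)^{1/2}f,\psi(L)^{1/2}g\rangle=\tau\mathcal E(f,g)+\langle\chi(L)f,g\rangle$$

is an inner product on $H^1(\rho)$, equivalent to the usual one. We set

$$c(\theta)=\min\{Q(f,f):\ f=1\text{ on }[\theta,\infty)\} \tag{3}$$

and denote the unique minimizer by $f_\theta$. The inequality $Q(f,f)\ge\|f\|^2$ bounds $c$ from below. The constant function 1 and a linear ramp on $[\theta-1,\theta]$ bound it from above:

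$$1-F(\theta)\le c(\theta)\le\min\{1,\ (1+\tau)(1-F(\theta-1))\}. \tag{4}$$

*The minimizer.* Put

$$r_\theta=\tau^{-1}\chi(L)f_\theta,\qquad \beta(\theta)=\int_{-\infty}^\theta r_\theta\,\rho\,dx.$$

By (2) and (4), $\|r_\theta\|\le1/\tau$. Let $r_\theta^>$ and $r_\theta^<$ be the restrictions of $r_\theta$ to $x>\theta$ and $x<\theta$, extended by zero.

The minimizer is $Q$-orthogonal to all functions that vanish on $[\theta,\infty)$. For $w\in H^1(\rho)$ and $\hat w(x)=w(\max\{x,\theta\})$, we therefore have $Q(f_\theta,w)=Q(f_\theta,\hat w)$. Moreover, $\mathcal E(f_\theta,\hat w)=0$, because $f_\theta$ is constant to the right of $\theta$ and $\hat w$ is constant to the left. It follows that

$$\tau^{-1}Q(f_\theta,w)=\beta(\theta)w(\theta)+\langle r^>_\theta,w\rangle=:\nu_\theta(w), \tag{5}$$

$$\mathcal E(f_\theta,w)=\beta(\theta)w(\theta)-\langle r^<_\theta,w\rangle. \tag{6}$$

Here $\nu_\theta$ is a finite signed measure on $[\theta,\infty)$. Choosing $w=f_\theta$ gives $\tau\nu_\theta(1)=c(\theta)>0$.

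*Identification with bursts.* For bounded $w$, (5) yields

$$\nu_\theta(P_\tau w)=\tau^{-1}Q(f_\theta,P_\tau w)=\langle r_\theta,w\rangle.$$

Thus $\nu_\theta$ solves

$$\nu_\theta=\beta(\theta)\,\delta_\theta+1_{(\theta,\infty)}\cdot(\nu_\theta P_\tau).$$

We iterate this equation. After $n$ steps, the total variation of the remainder is at most

$$\int|\nu_\theta|(dx)\;\mathbb P_x(X_\tau>\theta,\dots,X_{n\tau}>\theta),$$

which tends to zero. Since $\nu_\theta(1)>0$, we obtain $\beta(\theta)>0$ and

$$\nu_\theta(w)=\beta(\theta)\,Uw(\theta),\qquad Uw(x):=\mathbb E_x\sum_{n=0}^{N-1}w(X_{n\tau}), \tag{7}$$

where $N=\min\{n\ge1:X_{n\tau}<X_0\}$. In particular, $\nu_\theta$ and $r_\theta$ are nonnegative.

Every burst that follows a silent period starts at exactly $X=\theta$, and $N$ is its number of spikes. The cycles between such onsets are independent and identically distributed. Let $I=1_{[\theta,\infty)}$. Since $X<\theta$ whenever the neuron is silent, the mean time per cycle spent above threshold is

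$$\mathbb E_\theta\sum_{n=0}^{N-1}\int_0^\tau P_tI(X_{n\tau})\,dt=\frac{Q(f_\theta,\psi(L)^{-1}I)}{\beta(\theta)}=\frac{1-F(\theta)}{\beta(\theta)}.$$

The first equality uses (2), (5) and (7).

By the ergodic theorem, the long-run fraction of time above threshold is $1-F(\theta)$. The law of large numbers then shows that bursts occur at rate $\beta(\theta)$. The refractory fraction of time is therefore $\beta(\theta)\,\tau\,\mathbb E_\theta N=\tau\nu_\theta(1)$, which means that

$$G(v)=c(-v). \tag{8}$$

*The slope.* For $\theta<\theta'$, (5) gives

$$Q(f_{\theta'},f_\theta)=\tau\nu_{\theta'}(1)=c(\theta'), \tag{9}$$

and hence

$$c(\theta)-c(\theta')=Q(f_\theta-f_{\theta'},f_\theta-f_{\theta'})=\tau\nu_\theta(1-f_{\theta'}). \tag{10}$$

From (6) we read off

$$\rho(x)f_{\theta'}'(x)=\int_{-\infty}^x r_{\theta'}\,\rho\,dy\ \in[0,1/\tau]\qquad(x<\theta'). \tag{11}$$

Thus $1-f_{\theta'}=O(\theta'-\theta)$ on $[\theta,\infty)$, locally uniformly in the thresholds. By (10), $f_\theta$ depends continuously on $\theta$ in $H^1(\rho)$. Consequently $r_\theta$ is continuous in $L^2(\rho)$, and $\beta$ is continuous.

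Now let $\theta$ and $\theta'$ approach a common point. By (11), the atom of $\nu_\theta$ contributes $(\theta'-\theta)(\tau\beta^2/\rho+o(1))$ to the right-hand side of (10). By the Cauchy–Schwarz inequality, its density contributes $O((\theta'-\theta)^{3/2})$. We find

$$\tilde\rho(\theta):=-c'(\theta)=\frac{\tau\,\beta(\theta)^2}{\rho(\theta)}. \tag{12}$$

This function is continuous and positive, and by (4) it integrates to one. We have proved the following.

**Theorem 1.** *For every sigmoid $F$ and every $\tau>0$, the activation function is given by (3) and (8) and is again a sigmoid. Its slope is related to the burst rate $\beta$ by (12).*

## Reciprocity via an isospectral diffusion

We next treat $\tilde\rho$ as the stationary density of a second background $\tilde X$, with associated objects $\tilde L$, $\tilde{\mathcal E}$ and $\tilde Q$. Since $G'(x)=\tilde\rho(-x)$, the background $G$ is the mirror image $-\tilde X$.

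The guiding idea is classical. Factoring an operator into triangular parts and exchanging the factors preserves its spectrum [10,11], and triangular transformations between Sturm–Liouville operators underlie Gelfand–Levitan theory [12]. Here, the bursts supply a triangular factorization of $\psi(L)$.

By (9), the functions $f_\theta$ have the same inner products with respect to $Q$ as the indicators $1_{[\theta,\infty)}$ have in $L^2(\tilde\rho)$. The assignment

$$\Lambda 1_{[\theta,\infty)}=f_\theta$$

therefore extends to an isometry from $L^2(\tilde\rho)$ into $(H^1(\rho),Q)$. It satisfies $\Lambda1=1$, because $Q(1-f_\theta,1-f_\theta)=1-c(\theta)\to0$ as $\theta\to-\infty$. Consequently

$$V=\psi(L)^{1/2}\Lambda$$

is an isometry from $L^2(\tilde\rho)$ into $L^2(\rho)$, with $V1=1$.

In what follows, $\eta$ and $\zeta$ denote bounded measurable functions of compact support. Put $h_\eta(x)=\int_{-\infty}^x\eta$, so that $\Lambda h_\eta=\int\eta(\theta)f_\theta\,d\theta$. Integrating (5) and (6) against $\eta$ shows that $\Lambda h_\eta$ lies in the domain of $L$, with

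$$\tau^{-1}\psi(L)\Lambda h_\eta=B_>\eta:=\frac{\beta\eta}{\rho}+\int\eta(\theta)\,r^>_\theta\,d\theta, \tag{13}$$

$$L\Lambda h_\eta=B_<\eta:=\frac{\beta\eta}{\rho}-\int\eta(\theta)\,r^<_\theta\,d\theta. \tag{14}$$

The function $B_>\eta$ vanishes to the left of the support of $\eta$, and $B_<\eta$ vanishes to the right of it.

*Step 1: completeness.* Let $-\infty\le x_0<\infty$. We claim that the functions $B_>\eta$, with $\eta$ vanishing to the left of $x_0$, are dense in $L^2((x_0,\infty),\rho)$.

Suppose that $w$ in this space is orthogonal to all of them, and choose a finite Borel version of $w$. By (5) and (7), $U|w|$ is finite everywhere and

$$\langle B_>\eta,w\rangle=\int\eta(\theta)\beta(\theta)\,Uw(\theta)\,d\theta.$$

Hence $Uw=0$ almost everywhere on $(x_0,\infty)$.

As in the Wiener–Hopf theory of random walks, we split each term $n\ge1$ of $Uw$ at the index $m$ where $X_\tau,\dots,X_{n\tau}$ attains its minimum. This index is almost surely unique. The Markov property gives

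$$Uw(x)=w(x)+\sum_{m\ge1}\mathbb E_x\big[\,Uw(X_{m\tau});\ X_{m\tau}>x,\ X_{j\tau}>X_{m\tau}\text{ for }0<j<m\,\big].$$

The same identity for $|w|$ justifies the rearrangement. For $x>x_0$, every term of the sum vanishes, because $X_{m\tau}$ has a density. Thus $w=Uw=0$ almost everywhere on $(x_0,\infty)$, which proves the claim.

*Step 2: equality of the Dirichlet forms.* By (13) and (14),

$$S(\eta,\zeta):=\mathcal E(Vh_\eta,Vh_\zeta)=\tau\langle B_>\eta,B_<\zeta\rangle.$$

The right-hand side vanishes if $\eta$ is supported to the right of $\zeta$. Since $S$ is symmetric, it also vanishes if $\eta$ is supported to the left of $\zeta$.

Cut $\eta$ into $O(1/\varepsilon)$ pieces $\eta_i$ on consecutive intervals of length $\varepsilon$. All cross terms vanish. For each piece, the first terms in (13) and (14) have norm $O(\varepsilon^{1/2})$ and the integrals have norm $O(\varepsilon)$, uniformly in $i$. Therefore

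$$S(\eta,\eta)=\sum_i\left[\int\eta_i^2\,\frac{\tau\beta^2}{\rho}\,dx+O(\varepsilon^{3/2})\right].$$

Letting $\varepsilon\to0$ and using (12), we obtain

$$\mathcal E(Vh_\eta,Vh_\eta)=\int\eta^2\tilde\rho\,dx=\tilde{\mathcal E}(h_\eta,h_\eta).$$

The functions $h_\eta$ are dense in $H^1(\tilde\rho)$. By Step 1 with $x_0=-\infty$, their images $Vh_\eta=\tau\psi(L)^{-1/2}B_>\eta$ are dense in $H^1(\rho)$. Hence $V$ is unitary, maps $H^1(\tilde\rho)$ onto $H^1(\rho)$, and carries one closed form into the other. This means that

$$V\tilde LV^{-1}=L. \tag{15}$$

*Step 3: exchange of roles.* By (15), the map

$$\Gamma=\psi(L)^{1/2}V=V\psi(\tilde L)^{1/2}$$

is unitary from $(H^1(\tilde\rho),\tilde Q)$ onto $L^2(\rho)$. It satisfies $\Gamma1=1$ and $\Gamma h_\eta=\tau B_>\eta$.

Fix $v$. The functions $h_\eta$ with $\eta$ vanishing to the left of $v$ are dense in the subspace $\{h:\ h=0\text{ on }(-\infty,v]\}$. To see this, cut $h$ off on the right and approximate its derivative by bounded functions. By Step 1, $\Gamma$ maps this subspace onto $L^2((v,\infty),\rho)$. Adding the constant 1, we get

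$$\min\{\tilde Q(h,h):\ h=1\text{ on }(-\infty,v]\}=\min\{\|g\|^2:\ g=1\text{ on }(-\infty,v]\}=F(v).$$

A neuron with background $-\tilde X$ and input $v$ is at or above threshold exactly when $\tilde X\le v$. By Theorem 1, the left-hand side is its activation function $\mathcal A_\tau G(v)$. This completes the proof of our main result.

**Theorem 2.** *For every sigmoid $F$ and every $\tau>0$,*

$$\mathcal A_\tau(\mathcal A_\tau F)=F,$$

*and the generators of the backgrounds $F$ and $\mathcal A_\tau F$ are unitarily equivalent. In particular, every sigmoid $G$ is the activation function of exactly one background, namely $\mathcal A_\tau G$.*

The neuron thus solves its own inverse problem. To find the noise that produces a desired response $G$, one drives the neuron with the background $G$ and records its activation function.

## Construction of an exactly logistic neuron

To evaluate (3), we rewrite it in terms of the derivative of $f$. This passage to a partner operator is the usual Darboux transformation [10,13].

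Assume that $L$ has a spectral gap $\gamma>0$. Let $Tf=\sqrt\rho\,f'$, with domain $H^1(\rho)$ and values in $L^2(dx)$, so that $L=T^*T$. The range of $T$ contains all continuous functions of compact support and is closed because of the gap. It is therefore all of $L^2(dx)$, whose inner product we denote by $(\cdot,\cdot)$. The polar decomposition of $T$ identifies $H=TT^*$ with the restriction of $L$ to functions of mean zero. With $w=Tf$, this gives

$$Q(f,f)=\langle f,1\rangle^2+\tau\,(w,Rw),\qquad R=(1-e^{-\tau H})^{-1}.$$

The functions admitted in (3) correspond bijectively and bicontinuously to $w\in L^2(-\infty,\theta)$. For compactly supported $w$, integration by parts yields

$$\langle f,1\rangle=1-(a,w),\qquad a=F/\sqrt\rho.$$

By continuity, $a$ belongs to $L^2(-\infty,\theta)$ and the identity holds for all such $w$. We minimize first at a fixed value $y=(a,w)$ and then use $\min_y[(1-y)^2+\kappa y^2]=\kappa/(1+\kappa)$. The result is a formula for the odds of the active state:

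$$\frac{G(v)}{1-G(v)}=\tau\min\{(w,Rw):\ w\in L^2(-\infty,-v),\ (a,w)=1\}. \tag{16}$$

Now choose $F=\sigma$. The density is $\rho=1/(4\cosh^2(x/2))$, and the drift is $-\tanh(x/2)$. Under the unitary map $f\mapsto\sqrt\rho f$, the operator $T$ becomes $\partial_x+\frac12\tanh(x/2)$ on the ordinary Sobolev space. Hence

$$H=-\partial_x^2+\tfrac14,\qquad a(x)=e^{x/2},$$

and the gap is $1/4$. The operator $R$ commutes with translations, while a translation only multiplies $a$ by a constant. The odds (16) are therefore exactly $e^{v+s}$, with a constant $s=s(\tau)$.

To find $s$, we apply Szegő's extremal argument [14] at $v=0$. The Fourier transform $\hat w(k)=\int we^{-ikx}dx$ maps $L^2(-\infty,0)$ onto the Hardy space of the upper half-plane, and $(a,w)=\hat w(i/2)$. Admitting complex $w$ does not change the minimum, since $R$ is real. The operator $R$ acts as the multiplier

$$R(k)=\big(1-e^{-\tau(k^2+1/4)}\big)^{-1}.$$

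This multiplier is bounded above and away from zero. It therefore equals $|O(k)|^2$ for an outer function $O$, and multiplication by $O$ is a bijection of the Hardy space. Since $\int_{-\infty}^0a^2dx=1$, the minimum in (16) is $|O(i/2)|^2$. The Poisson formula for $\ln|O|$ gives

$$s(\tau)=\ln\tau+\int\frac{\ln R(k)\,dk}{2\pi(k^2+\frac14)}=\ln\tau+\sum_{n\ge1}\frac1n\,\mathrm{erfc}\!\left(\frac{\sqrt{n\tau}}{2}\right). \tag{17}$$

For example, $s(1)\approx0.81$. The same series occurs in sequential analysis, where $e^{-s(\tau)}$ is Siegmund's overshoot function evaluated at $\sqrt{2\tau}$ [15].

Formula (16) also shows that no other response keeps its shape when the refractory period changes. Consider any background with a gap. Since $1\le R\le(1-e^{-\tau\gamma})^{-1}$, taking $\tau=n\to\infty$ gives

$$[\mathcal A_nF(v)]^n\to e^{-M(-v)},\qquad M(\theta)=\int_{-\infty}^\theta\frac{F^2}{\rho}\,dx.$$

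The limit is a distribution function with full support. Suppose that all $\mathcal A_nF$ arise from a single sigmoid by affine changes of $v$. The limit is then an extreme-value law. By the Fisher–Tippett–Gnedenko theorem [16], the only such laws with full support are of Gumbel type. Thus $M$, and with it $F^2/F'$, is an exponential function. Integrating $F'/F^2$ with $F(\infty)=1$ shows that $F$ is logistic.

Returning to the units (1), and taking uniqueness from Theorem 2, we arrive at the following statement.

**Theorem 3.** *Fix $D,\tau_{\rm ref},\alpha>0$. If*

$$du_{\rm eff}=-\frac D\alpha\tanh\!\left(\frac{u_{\rm eff}-\bar u}{2\alpha}\right)dt+\sqrt{2D}\,dW, \tag{18}$$

*then for every $\bar u$*

$$p(z=1)=\sigma\!\left(\frac{\bar u-\bar u^0}{\alpha}\right),\qquad \bar u^0=\vartheta-\alpha\,s\!\left(\frac{D\tau_{\rm ref}}{\alpha^2}\right),$$

*with $s$ given by (17). Up to translation, no other background with diffusion coefficient $D$ gives a logistic response of scale $\alpha$ at this refractory period. Among backgrounds with a spectral gap, only those of the form (18) have activation functions that agree for all $\tau_{\rm ref}$ up to an affine calibration.*

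## Application to Ornstein–Uhlenbeck noise

We finally return to the background of [2], for which $F=\Phi$ and $\rho=\varphi:=\Phi'$. The eigenfunctions of $L$ are the Hermite polynomials $\mathrm{He}_n$, with eigenvalues $n=0,1,2,\dots$. Accordingly, $H$ has the orthonormal eigenbasis

$$e_n=\frac{\sqrt\varphi\;\mathrm{He}_{n-1}}{\sqrt{(n-1)!}},\qquad He_n=n\,e_n\quad(n\ge1),$$

and

$$R=1+\sum_{n\ge1}\frac{e_n\,(e_n,\cdot)}{e^{n\tau}-1}.$$

Let $R_K$ retain only the terms $n\le K$ of the sum. Comparing eigenvalues gives

$$R_K\le R\le\frac{R_K}{1-e^{-(K+1)\tau}}. \tag{19}$$

For $1\le m,n\le K$, define a vector and a matrix by

$$b_n=\int_{-\infty}^\theta a\,e_n\,dx,\qquad C_{mn}=(e^{n\tau}-1)\delta_{mn}+\int_{-\infty}^\theta e_me_n\,dx.$$

We invert the compression of $R_K$ to $L^2(-\infty,\theta)$ by the Woodbury identity. With $R_K$ in place of $R$, the minimum in (16) is then $1/M_K(-v)$, where

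$$M_K(\theta)=\int_{-\infty}^\theta\frac{\Phi^2}{\varphi}\,dx-b^{\mathsf T}C^{-1}b.$$

For $K=0$ the last term is absent. By (19),

$$0\le\ln\frac{G(v)}{1-G(v)}-\ln\frac{\tau}{M_K(-v)}\le-\ln\!\big(1-e^{-(K+1)\tau}\big). \tag{20}$$

As an example, take $\tau_{\rm ref}=\tau_{\rm syn}$ and $\bar u=\vartheta$. The values of $M_0,\dots,M_3$ are approximately $0.3466$, $0.2748$, $0.2702$ and $0.2696$. This places $p(z=1)$ between $0.787$ and $0.791$.

Because (20) is uniform in $v$, it also controls the tails. As $y\to\infty$, we have $M_0(-y)\sim\varphi(y)/y^3$ and $M_0(y)\sim1/(y\varphi(y))$. For any $v_0$, the log-odds at $v_0+y$ and $v_0-y$ therefore add up to

$$2v_0y+4\ln y+O(1).$$

Symmetry about $v_0$ would require this sum to vanish. The symmetry of the activation function described in [17] is thus only approximate.

By Theorem 2, the background $G$ has the same gap 1 as the OU process. Its Poincaré inequality, applied to truncations of the identity function, shows that the density $G'$ has variance at most 1. Equality would make a linear function an eigenfunction with eigenvalue 1. Then $G'$ would be Gaussian and hence symmetric, which we have just excluded.

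**Theorem 4.** *For the OU background, (20) holds for all $\tau>0$, $v\in\mathbb R$ and $K\ge0$. The activation function has no centre of symmetry. The background with density $G'$ has the relaxation spectrum $0,1,2,\dots$, and the variance of $G'$ is strictly smaller than that of the noise.*

## Discussion

For a threshold neuron in a diffusive background, the stationary distribution of the noise and the activation function determine each other through one and the same map. The refractory period can deform the response strongly, but it loses no information about the noise and leaves the relaxation spectrum intact. For instance, the activation function of [2], taken in the instantaneous-membrane limit and used as a background, produces exactly the response $\Phi$.

The result also gives the logistic function a distinguished place in this model. Its background corresponds to the Schrödinger potential $\frac14-\frac12\,\mathrm{sech}^2(x/2)$. Up to a constant, this is a one-soliton potential, and changing the refractory period only translates the response. The calibration parameters $\alpha$ and $\bar u^0$, which are fitted in [2], become explicit. The drift (18) is linear near the mean and saturates far from it. Transconductance amplifiers have the same characteristic [18], which suggests a route to analog hardware.

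The proofs assume an instantaneous membrane, an absolute refractory period, and a one-dimensional background with additive noise that is unaffected by spikes. They also assume constant input. In a recurrent network the input changes on the time scale of the noise correlations, and we do not claim that an exact activation function makes network sampling exact. The background (18) does remove the static mismatch between the deterministic neuron and the abstract model of [1]. It thereby allows the effects of noise memory and of postsynaptic potential shapes to be studied separately from that mismatch.

## References

[1] L. Buesing, J. Bill, B. Nessler and W. Maass, PLoS Comput. Biol. **7**, e1002211 (2011).

[2] M. A. Petrovici, J. Bill, I. Bytschok, J. Schemmel and K. Meier, *Stochastic inference with deterministic spiking neurons*, arXiv:1311.3211.

[3] M. A. Petrovici, J. Bill, I. Bytschok, J. Schemmel and K. Meier, Phys. Rev. E **94**, 042312 (2016).

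[4] N. Brunel and S. Sergi, J. Theor. Biol. **195**, 87 (1998).

[5] R. Moreno-Bote and N. Parga, Phys. Rev. Lett. **92**, 028102 (2004).

[6] L. Kades and J. M. Pawlowski, *The discrete Langevin machine: bridging the gap between thermodynamic and neuromorphic systems*, arXiv:1901.05214.

[7] G. Bal and T. Chou, *On the reconstruction of diffusions from first-exit time distributions*, arXiv:cond-mat/0310681.

[8] K. Itô and H. P. McKean, *Diffusion Processes and Their Sample Paths* (Springer, 1965).

[9] M. Fukushima, Y. Oshima and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. (de Gruyter, 2011).

[10] P. A. Deift, Duke Math. J. **45**, 267 (1978).

[11] W. W. Symes, Physica D **4**, 275 (1982).

[12] I. M. Gelfand and B. M. Levitan, Izv. Akad. Nauk SSSR Ser. Mat. **15**, 309 (1951).

[13] A. Kuznetsov and M. Yuan, *Darboux transformation of diffusion processes*, SIGMA **21**, 099 (2025).

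[14] H. Dym and H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem* (Academic Press, 1976).

[15] D. Siegmund, *Sequential Analysis* (Springer, 1985).

[16] B. Gnedenko, Ann. Math. **44**, 423 (1943).

[17] M. A. Petrovici, I. Bytschok, J. Bill, J. Schemmel and K. Meier, *The high-conductance state enables neural sampling in networks of LIF neurons*, arXiv:1601.00909.

[18] C. Mead, *Analog VLSI and Neural Systems* (Addison-Wesley, 1989).
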